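# HIGHER-ORDER COMPOSED RADIAL EPIDERIVATIVES AND THEIR CONCAVE LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens when the composition of radial cones that defines the second-order weakly composed radial epiderivative is repeated indefinitely. Let $F:X\to2^Y$ act between separable Banach spaces, let the ordering cone be solid, and let the first-order radial epiderivative be nonempty at the origin. If $F$ is Lipschitz, or if $X$ is finite-dimensional and affinely spanned by the domain of $F$, then along suitable directions the higher-order epiderivatives converge to a *superadditive* map. Its scalarization is a maximal superlinear minorant of the scalarized first-order epiderivative. For Lipschitz maps and $2\le d=\dim X+\dim Y-1<\infty$, the optimal worst-case distance from superlinearity after $k$ compositions has order $k^{-2/(d-1)}$ for adaptive directions and $k^{-1/(d-1)}$ for prescribed ones. Finitely many compositions suffice for finite minima of sublinear functions, but not for all Lipschitz semialgebraic functions.

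**Mathematics Subject Classification.** 49J52, 49J53, 90C26, 52A27.

**Keywords.** Set-valued maps, composed radial epiderivatives, superlinear minorants, rates of convergence.

## 1. Introduction

Generalized derivatives are the main tool for stating optimality conditions in set-valued optimization. Their subadditivity is of particular interest, because it allows multipliers to be found by separation.

Li *et al.* [10] and Wang *et al.* [16] built second-order epiderivatives by taking the contingent cone twice. To retain global information, Taa [14] and Flores-Bazán [6] used the radial cone. Kasimbeyli [9] related radial epiderivatives to weak subdifferentials, and optimality conditions with higher-order radial derivatives were given in [1, 15]. Zhang and Wang [17] took the radial cone twice and obtained the second-order weakly composed radial epiderivative. They proved that it is subadditive when the conical hull of the translated epigraph is convex.

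Nothing prevents a third or a fourth composition. For a finite sublinear function, the radial cone of the epigraph is the epigraph of a directional derivative. Repetition is then Nesterov's lexicographic differentiation [11], which in $\mathbb R^d$ reaches a linear function after $d$ independent directions. The same operation appears in proofs of the Hahn–Banach theorem [13]. We have found no study of this iteration without convexity. *Does it converge, to what, and how many compositions are needed?*

Our aim is to answer these questions. Under the assumptions stated in the abstract, the limits along suitable directions are concave. In finite dimensions, $\dim X+1$ compositions first remove any lack of Lipschitz continuity. A greedy choice of directions then converges at a rate that no choice can improve in the worst case. For Lipschitz maps we also obtain a converse to the subadditivity theorem of [17].

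Two other lines of work are close. Demyanov and Rubinov [3] represented positively homogeneous functions as envelopes of superlinear ones, and Gorokhovik [7] obtained envelopes of *maximal* superlinear minorants by Zorn's lemma. Here such minorants arise by differentiation, with error bounds. The exponent $2/(d-1)$ is familiar from the approximation of a given convex body by polytopes, studied by Dudley [4], Bronshtein and Ivanov [2] and, for adaptive methods, Kamenev [8]. Our upper bound adapts their packing argument to a limit that is not given in advance. The lower bounds need different constructions, since our iterates are generally neither polyhedral nor concave.

The paper is arranged as follows. Section 2 reduces the problem to real functions. Section 3 introduces the epiderivatives of all orders and describes their limits. Section 4 determines the number of compositions needed.

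## 2. Preliminaries and notations

Throughout, $X$ and $Y$ are nonzero real Banach spaces, and $C\subset Y$ is a closed convex pointed cone with nonempty interior. We fix $F:X\to2^Y$ and $(x_0,y_0)\in\operatorname{graph}(F)$, and write
$$\operatorname{epi}(F)=\{(x,y):y\in F(x)+C\},\qquad \operatorname{WMin}_CM=\{y\in M:M\cap(y-\operatorname{int}C)=\emptyset\}.$$
Cones need not be convex. A real-valued function is *superlinear* if it is positively homogeneous and superadditive.

**Definition 2.1.** (See [6, 14]) The closed radial cone to a set $K$ at $a\in K$ is $R(K,a)=\operatorname{clcone}(K-a)$.

Let $\operatorname{rec}K=\{p:K+\mathbb R_+p\subset K\}$, which is a convex cone. The identity $t(b-a)+p=t(b+p/t-a)$ gives $\operatorname{rec}K\subset\operatorname{rec}R(K,a)$. If $A$ is a closed cone and $w\in A$, then
$$R(A,w)=\operatorname{cl}(A-\mathbb R_+w)\supset A,\qquad -w\in\operatorname{rec}R(A,w).\tag{2.1}$$

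**Definition 2.2.** A map $H:X\to2^Y$ is *subadditive* (see [17]) if $H(x_1)+H(x_2)\subset H(x_1+x_2)+C$ for all $x_1,x_2$. It is *superadditive* if the same holds with $-C$ in place of $C$.

Fix $e\in\operatorname{int}C$ and a functional $\ell\in Y^*$ that is nonnegative on $C$, with $\ell(e)=1$. If $\dim Y<\infty$, take $\ell$ positive on $C\setminus\{0\}$. Put $V=X\times\ker\ell$, and define the isomorphism
$$J:V\times\mathbb R\to X\times Y,\qquad J((x,z),t)=(x,z+te).$$

Let $A\subset X\times Y$ be a closed cone with $\{0\}\times C\subset\operatorname{rec}A$. Its *profile* is
$$h(v)=\inf\{t:J(v,t)\in A\}\in[-\infty,+\infty].$$
This function is lower semicontinuous and positively homogeneous, and $A=J(\operatorname{epi}h)$. We call $A$ *proper* if $(0,-e)\notin A$.

**Lemma 2.1.** *Let $H(x)=\operatorname{WMin}_C\{y:(x,y)\in A\}$.*

(i) *$\operatorname{graph}(H)=\{J(v,h(v)):h(v)\in\mathbb R\}$.*

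(ii) *$A$ is proper iff $H(0)\neq\emptyset$, iff $h(0)=0$. In that case $h\ge-c\|\cdot\|$ for some $c\ge0$.*

(iii) *If $h$ is finite, then $H$ is subadditive (superadditive) iff $h$ is.*

(iv) *If $A$ is proper and $J(v,L\|v\|)\in\operatorname{rec}A$ for all $v$, then $h$ is finite and $L$-Lipschitz.*

*Proof.* (i) If $c\in\operatorname{int}C$, then $c-\varepsilon e\in C$ for small $\varepsilon>0$. So a point $y$ of the fibre over $x$ fails to be weakly minimal iff $(x,y-\varepsilon e)\in A$ for some $\varepsilon>0$.

(ii) If $A$ is proper, then $h(0)=0$ and $0\in H(0)$. Lower semicontinuity at $0$ and homogeneity give the lower bound. If $A$ is not proper, its fibre over $0$ contains $C-\mathbb R_+e=Y$.

(iii) By (i) and weak minimality, with $z$ ranging over $\ker\ell$,
$$H(x)+C=\{z+te:t\ge h(x,z)\},\qquad H(x)-C=\{z+te:t\le h(x,z)\}.$$
Both equivalences follow.

(iv) The hypothesis gives $h(v'+v)\le h(v')+L\|v\|$ for all $v,v'$, and $h(0)=0$. □

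We use Ekeland's principle in the following form.

**Lemma 2.2.** (See [5]) *Let $f:V\to[0,+\infty]$ be lower semicontinuous, $f(u)<\infty$ and $\lambda>0$. There are $\bar u$ and $M\ge0$ such that $\|\bar u-u\|\le\lambda$, $f(\bar u)<\infty$, and $f(v)\ge f(\bar u)-M\|v-\bar u\|$ for all $v$.*

## 3. Higher-order composed radial epiderivatives

In this section, we define the epiderivatives of all orders and identify their limits.

**Definition 3.1.** Let $A_0=R(\operatorname{epi}(F),(x_0,y_0))$, and let $A_k=R(A_{k-1},w_k)$ with $w_k\in A_{k-1}$. The *weakly composed radial epiderivative of order $k+1$* in the directions $w_1,\dots,w_k$ is
$$H_k(x)=\operatorname{WMin}_C\{y:(x,y)\in A_k\}.$$

Thus $H_1=D''_{wcr}F(x_0,y_0,w_1)$ is the epiderivative of [17]. We have $\{0\}\times C\subset\operatorname{rec}A_k$, and we denote the profile of $A_k$ by $h_k$. **From now on we assume**
$$H_0(0)\neq\emptyset.\tag{H}$$
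This holds if $y_0$ is a weakly minimal, in particular a Benson proper efficient, point of $F(X)$. Indeed, $A_0$ then misses the open cone $X\times(-\operatorname{int}C)$.

We call $F$ *Lipschitz* if, for some $M\ge0$,
$$F(x)\subset F(x')-M\|x-x'\|e+C,\qquad\forall x,x'\in X.\tag{L}$$
Then $(x,M\|x\|e)\in\operatorname{rec}A_0$ for all $x$. Also $z+M'\|z\|e\in C$ for all $z$, with a fixed $M'$. By Lemma 2.1(iv), $h_0$ is finite and Lipschitz.

If $w_k\notin\operatorname{graph}(H_{k-1})$, then $w_k-(0,\varepsilon e)\in A_{k-1}$ for some $\varepsilon>0$. By (2.1), $(0,-e)\in\operatorname{rec}A_k$, so $H_k$ is empty everywhere. Hence the only directions of interest are
$$w_k=J(u_k,c_k),\qquad c_k=h_{k-1}(u_k)\in\mathbb R.$$
For these, (2.1) gives $h_k=T_{u_k}h_{k-1}$, where $T_uh$ is the lower semicontinuous hull of
$$v\mapsto\inf_{t\ge0}\,[h(v+tu)-th(u)].\tag{3.1}$$

A finite or infinite sequence $(u_k)$ is a *chain* if every $c_k$ is finite and every $h_k(0)=0$. This notion, and the next lemma, apply to any lower semicontinuous positively homogeneous $h_0$ with $h_0(0)=0$.

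**Lemma 3.1.** *Along a chain, $h_k\le h_{k-1}$, and the following hold.*

(i) *$h_k(u_j)=c_j$ for $j\le k$, and*
$$h_k\Big(v+\sum_{j\le k}t_ju_j\Big)\ge h_k(v)+\sum_{j\le k}t_jc_j,\qquad\forall v\in V,\ t_j\ge0.$$

(ii) *If $h_{k-1}$ is finite and $L$-Lipschitz, then every $u_k\in V$ continues the chain. Moreover, $h_k$ is $L$-Lipschitz, and no hull is needed in (3.1).*

(iii) *If $q\le h_{k-1}$ is continuous and superlinear and $q(u_k)\ge c_k$, then $q\le h_k$.*

*Proof.* Taking $t=0$ in (3.1) gives $h_k\le h_{k-1}$.

(i) By (2.1), $-(u_j,c_j)\in\operatorname{rec}(\operatorname{epi}h_k)$ for $j\le k$, which is the inequality. Taking $v=0$ gives $h_k(u_j)\ge c_j=h_{j-1}(u_j)\ge h_k(u_j)$.

(ii) The function (3.1) is an infimum of $L$-Lipschitz functions that vanish at $0$.

(iii) We have $q(v)\le q(v+tu_k)-tq(u_k)\le h_{k-1}(v+tu_k)-tc_k$. Take the infimum and the hull. □

Now we show that, when $X$ is finite-dimensional, composition itself produces Lipschitz continuity.

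**Theorem 3.1.** *Let $\dim X=n<\infty$, and let $\operatorname{dom}(F)$ affinely span $X$. Then there is a chain $u_1,\dots,u_{n+1}$ such that $h_{n+1}$ is finite and Lipschitz.*

*Proof.* We first show that the directions continuing a given chain are dense in the domain of its last function $h$. By Lemma 2.1(ii), $h+c\|\cdot\|\ge0$ for some $c$. Apply Lemma 2.2 to this function. Arbitrarily near any point of $\operatorname{dom}h$ we obtain $\bar u\in\operatorname{dom}h$ and $M\ge c$ with
$$h(v)\ge h(\bar u)-M\|v-\bar u\|,\qquad\forall v\in V.$$
By homogeneity, $h(v+t\bar u)-th(\bar u)\ge-M\|v\|$ for all $t\ge0$. Hence $T_{\bar u}h(0)=0$, as required.

Let $\pi:V\to X$ be the projection. Every $\pi(\operatorname{dom}h_k)$ contains $\operatorname{dom}(F)-x_0$, and so spans $X$. By density we can choose $u_1,\dots,u_n$ successively so that $\pi u_1,\dots,\pi u_n$ is a basis of $X$. By (2.1), $-(u_1+\dots+u_n)\in\operatorname{dom}h_n$. Choose $u_{n+1}$ so near this point that
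$$\pi u_{n+1}=-\sum_{j\le n}\lambda_j\pi u_j,\qquad\lambda_j>0.$$

Every $x\in X$ can now be written as $x=-\sum_{j\le n+1}t_j\pi u_j$ with $0\le t_j\le M_1\|x\|$, where $M_1$ is independent of $x$. For $v=(x,z)$ we get
$$J(v,0)+\sum_jt_jw_j=(0,y),\qquad\|y\|\le M_2\|v\|.$$
Since $e\in\operatorname{int}C$, there is $L$, independent of $v$, with $y+L\|v\|e\in C$. Therefore
$$J(v,L\|v\|)=(0,y+L\|v\|e)-\sum_jt_jw_j\in\operatorname{rec}A_{n+1},$$
and Lemma 2.1(iv) completes the proof. □

The spanning condition can always be arranged by translating and replacing $X$ with the span of $\operatorname{dom}(F)-x_0$.

Let $\mathcal S$ be the convex set of continuous superlinear minorants of $h_0$.

**Theorem 3.2.** *Let $(u_k)$ be an infinite chain in which some $h_m$ is finite and Lipschitz. Then $h_k$ decreases pointwise to a Lipschitz positively homogeneous function $g$, and*
$$A_\infty:=\operatorname{cl}\bigcup_kA_k=J(\operatorname{epi}g).$$

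(i) *If $\bigcup_k\mathbb R_+u_k$ is dense in $V$, then $g$ is superlinear.*

(ii) *Whenever $g$ is superlinear, it is both a maximal element and an extreme point of $\mathcal S$. The map $H_\infty(x)=\operatorname{WMin}_C\{y:(x,y)\in A_\infty\}$ is then nonempty-valued and superadditive, and*
$$F(x)\subset y_0+H_\infty(x-x_0)+C,\qquad\forall x\in X.$$

*Proof.* For $k\ge m$ the functions $h_k$ decrease, vanish at $0$, and have a common Lipschitz constant. This gives the first assertions.

(i) Letting $k\to\infty$ in Lemma 3.1(i), we get $g(u_j)=c_j$ and
$$g(v+tu_j)\ge g(v)+g(tu_j),\qquad\forall j,\ t\ge0,\ v\in V.$$
Superadditivity follows by density and continuity.

(ii) By Lemma 3.1(iii), every $q\in\mathcal S$ satisfies
$$q(u_j)\ge c_j\ \ (\forall j<k)\quad\Longrightarrow\quad q\le h_{k-1},\ \text{ and so }q(u_k)\le c_k.\tag{3.2}$$
If $q\ge g$, then $q\le h_k$ for all $k$, so $q=g$. Thus $g$ is maximal.

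If $g=(q+q')/2$ with $q,q'\in\mathcal S$, induction with (3.2) gives $q(u_k)=q'(u_k)=c_k$ for all $k$. Hence $q,q'\le g$, and so $q=q'=g$. The claims about $H_\infty$ follow from Lemma 2.1 and $A_0\subset A_\infty$. □

We call a superlinear $g$ obtained in this way a *concave limit*. Since $T_uh=h$ for continuous superlinear $h$, a chain that reaches such a function stays there.

**Corollary 3.1.** *Let $X$ and $Y$ be separable. Suppose that (L) holds, or that $\dim X<\infty$ and $\operatorname{dom}(F)$ affinely spans $X$. Then a concave limit exists. Under (L),*
$$h_0(v)=\max\{g(v):g\text{ is a concave limit}\},\qquad\forall v\in V.$$

*Proof.* Apply Theorem 3.1 if (L) fails, and then continue with a dense sequence. Under (L) we may start with $u_1=v$, which gives $g(v)=c_1=h_0(v)$. □

**Corollary 3.2.** *Let $X$ and $Y$ be separable, and let (L) hold. The following are equivalent:*

(a) *$A_0$ is convex;*

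(b) *$D''_{wcr}F(x_0,y_0,w)$ is subadditive for every nonzero $w\in\operatorname{graph}(H_0)$;*

(c) *every concave limit is linear.*

*Proof.* Under (a), all $A_k$ are convex. This gives (b), and makes every concave limit sublinear as well as superlinear.

Conversely, $h_0=\sup_{u\ne0}T_uh_0$, because $T_uh_0\le h_0$ with equality at $u$. By Corollary 3.1, $h_0$ is also the supremum of its concave limits. So under (b) or (c), $h_0$ is a supremum of sublinear functions, which gives (a). □

**Remark 3.1.** Theorem 3.4 of [17] assumes that $\operatorname{cone}(\operatorname{epi}(F)-(x_0,y_0))$ is convex. By Corollary 3.2, for Lipschitz maps this assumption is necessary, up to closure, for subadditivity in all directions.

**Example 3.1.** Let $Y=\mathbb R$, $C=\mathbb R_+$, $e=1$ and $(x_0,y_0)=(0,0)$. For $F(x)=\{|x_1|-|x_2|\}$ on $\mathbb R^2$, the directions $(\pm1,0)$ give the concave limits $\pm x_1-|x_2|$, whose maximum is $h_0$. For $F(x)=\{|x|\}$ on $\mathbb R$, the concave limits are $\pm x$. The maximal minorant $0$ is not among them, so the envelope in Corollary 3.1 can use strictly fewer functions than that of [7].

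## 4. The number of compositions

In this section, $X$ and $Y$ are finite-dimensional. We identify $V$ with Euclidean $\mathbb R^d$, where $d=\dim X+\dim Y-1\ge2$, and write $S$ for its unit sphere. For a continuous positively homogeneous $f$, let
$$\rho(f)=\inf\Big\{\max_S|f-q|:q\text{ is superlinear}\Big\}.$$
Comparison with a superlinear $q$ gives
$$f(p)+f(p')-f(p+p')\le(\|p\|+\|p'\|+\|p+p'\|)\,\rho(f).\tag{4.1}$$

Since $T_u(\kappa h)=\kappa T_uh$ for $\kappa>0$, the next lemma transfers all our scalar examples to set-valued maps, for every choice of $X$, $Y$ and $C$.

**Lemma 4.1.** *There is $\kappa>0$ with the following property. For every $1$-Lipschitz positively homogeneous $h$ on $V$, some map $F$ satisfying (H) and (L) at $(0,0)$ has $h_0=\kappa h$.*

*Proof.* By compactness, there is $\kappa>0$ with $\ell(c)\ge\kappa\|(0,c-\ell(c)e)\|$ for all $c\in C$. Put
$$F(x)=\{z+\kappa h(x,z)e:z\in\ker\ell\}.$$
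The choice of $\kappa$ gives $\{0\}\times C\subset\operatorname{rec}J(\operatorname{epi}\kappa h)$. Hence $\operatorname{epi}(F)=J(\operatorname{epi}\kappa h)=A_0$. Conditions (H) and (L) follow from $h(0)=0$ and the Lipschitz property. □

Now we establish the upper bound. By Theorem 3.1, it applies with $m=\dim X+1$ whenever $\operatorname{dom}(F)$ affinely spans $X$.

**Theorem 4.1.** *Let $u_1,\dots,u_m$ $(m\ge0)$ be a chain such that $h_m$ is finite and $L$-Lipschitz. It can be continued to a chain with a concave limit $g$ such that*
$$0\le h_{m+k}(v)-g(v)\le576\,L\,(k+1)^{-2/(d-1)}\|v\|,\qquad\forall k\ge0,\ v\in V.$$

*Proof.* After renumbering and scaling, assume $m=0$ and $L=1$. Given $u_1,\dots,u_k$, define
$$g_k(v)=\sup_{t_1,\dots,t_k\ge0}\Big[\sum_jt_jc_j-\Big\|v-\sum_jt_ju_j\Big\|\Big].\tag{4.2}$$
By Lemma 3.1, $g_k\le h_k$. Thus $g_k$ is finite, superlinear and $1$-Lipschitz. It increases with $k$, and $g_k(u_j)=c_j$ for $j\le k$.

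Let $\varepsilon_k=\max_S(h_k-g_k)$, and choose $u_{k+1}\in S$ to attain this maximum. The numbers $\varepsilon_k$ are nonincreasing and lie in $[0,2]$. The limit $g$ satisfies $g_k\le g\le h_k$. It therefore suffices to prove
$$\varepsilon_k\le576(k+1)^{-2/(d-1)},$$
since then $g=\lim g_k$ is superlinear.

Let $\xi_j$ be a supergradient of $g_{j-1}$ at $u_j$. Then $\|\xi_j\|\le1$ and $\langle\xi_j,\cdot\rangle\ge g_{j-1}$, with equality at $u_j$. Set
$$a_j=(2-\varepsilon_{j-1})u_j-\xi_j.$$
Since $c_j=g_{j-1}(u_j)+\varepsilon_{j-1}$, we have $\langle u_j,a_j\rangle=2-c_j$. For $i\ne j$,
$$\langle u_j,a_i\rangle\le2-\varepsilon_{i-1}-g_{i-1}(u_j).$$
If $i<j$, then $\varepsilon_{i-1}+g_{i-1}(u_j)\ge h_{i-1}(u_j)\ge c_j$. If $i>j$, then $g_{i-1}(u_j)=c_j$. Consequently, for $1\le i<j\le k+1$,
$$\langle u_j,a_j-a_i\rangle\ge0,\qquad\langle u_i,a_i-a_j\rangle\ge\varepsilon_{j-1}\ge\varepsilon_k.\tag{4.3}$$

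As $\|a_j\|\le3$, there is $s_j\ge1$ such that $b_j=a_j+s_ju_j$ has norm $4$. Using $\|a+b\|^2\ge4\langle a,b\rangle$ and (4.3), we obtain
$$\|b_i-b_j\|^2\ge4\langle a_i-a_j,\,s_iu_i-s_ju_j\rangle\ge4\varepsilon_k.$$

Suppose $r=\sqrt{\varepsilon_k}>0$. The open balls of radius $r<2$ about $b_1,\dots,b_{k+1}$ are disjoint and lie in the shell $4-r\le\|v\|\le4+r$. Comparing volumes gives
$$(k+1)r^d\le(4+r)^d-(4-r)^d\le2rd\,6^{d-1}\le r\,24^{d-1},$$
because $2d\le4^{d-1}$. Hence $r\le24(k+1)^{-1/(d-1)}$, and the proof is complete. □

The lower bound rests on the fact that a composition can be confined to a small part of the sphere.

**Lemma 4.2.** *Let $f$ be $1$-Lipschitz and positively homogeneous. Let $U\subset S$ be relatively open, with $f=-1$ on its relative boundary. If $u\in S\setminus U$, then $T_uf=f$ on $U$.*

*Proof.* Let $p\in U$ and $t\ge0$. We must show that $f(p+tu)\ge f(p)+tf(u)$.

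A shortest arc from $p$ to $u$ contains a boundary point $b$ of $U$. For $s>0$ we have $f(v)\le f(sb)+\|v-sb\|=\|v-sb\|-s$. Letting $s\to\infty$ gives
$$f(v)\le-\langle b,v\rangle,\qquad\forall v\in V.$$
If $u=-p$, then $f(p)+f(u)\le0$, and the claim follows by homogeneity.

Otherwise $b=\lambda p+\mu u$ with $\lambda\ge0$ and $\mu>0$, so $\lambda f(p)+\mu f(u)\le-1$. Let $r$ be the largest number with $r\lambda\le1$ and $r\mu\le t$. Then
$$p+tu=rb+(1-r\lambda)p+(t-r\mu)u,$$
and one of the last two coefficients vanishes. By the Lipschitz property and homogeneity,
$$f(p+tu)\ge(1-r\lambda)f(p)+(t-r\mu)f(u)-r\ge f(p)+tf(u).\qquad\square$$

**Theorem 4.2.** *There is $\beta_d>0$ with the following property. If $\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$ and*
$$\sum_k\varepsilon_k^{(d-1)/2}\le\beta_d,$$
*then there is a $1$-Lipschitz positively homogeneous $h_0$ such that every chain satisfies $\rho(h_k)\ge\varepsilon_k$ for all $k$.*

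*Proof.* We use only the indices with $\varepsilon_i>0$, and put $\alpha_i=3\sqrt{\varepsilon_i}$. Choose $\beta_d$ so small that $\alpha_i\le1/2$ and that caps of angular radii $4\alpha_i$ have total measure less than that of $S$. We can then choose $\theta_i\in S$ successively, at angular distance at least $4\alpha_j$ from $\theta_j$ for every $j<i$. The open caps $U_i$ with centres $\theta_i$ and radii $2\alpha_i$ are disjoint.

For $p\in S$ and $0<\alpha\le1/2$, define the $1$-Lipschitz positively homogeneous function
$$q_{p,\alpha}(v)=\sup_{s\ge0}\,[-s\cos\alpha-\|v-sp\|].$$
If $v\in S$ makes the angle $\varphi$ with $p$, then
$$q_{p,\alpha}(v)=-\cos\big(\max\{\alpha-\varphi,0\}\big).\tag{4.4}$$
To see this, take a plane containing $p$ and $v$. In it, let $\nu$ be the unit vector at angle $\max\{\alpha,\varphi\}$ from $p$, on the side of $v$. The inequality $\|v-sp\|\ge\langle\nu,v-sp\rangle$ gives $q_{p,\alpha}(v)\le-\langle\nu,v\rangle$. Equality is attained at $s=0$ if $\varphi\ge\alpha$, and otherwise at the $s$ with $v-sp\in\mathbb R_+\nu$.

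Take $p_i$ and $p_i'$ on a great circle through $\theta_i$, at angle $\alpha_i/2$ on either side of it. Let $h_0$ be the supremum of $-\|\cdot\|$ and all the functions $q_{p_i,\alpha_i}$ and $q_{p_i',\alpha_i}$. By (4.4), $h_0=-1$ on $S\setminus\bigcup_iU_i$, and
$$h_0(p_i)=h_0(p_i')=-\cos\alpha_i,\qquad h_0(\theta_i)=-\cos(\alpha_i/2).$$
Since $p_i+p_i'=2\cos(\alpha_i/2)\theta_i$, it follows that
$$h_0(p_i)+h_0(p_i')-h_0(p_i+p_i')=1-\cos\alpha_i\ge\tfrac49\alpha_i^2=4\varepsilon_i.\tag{4.5}$$

Consider any chain and any $k$ with $\varepsilon_k>0$. Zero directions change nothing, and positive scaling of a direction has no effect, so we may assume $u_j\in S$. Since $-\|\cdot\|\le h_j\le h_0$, every $h_j$ equals $-1$ on the boundary of every $U_i$.

One of $U_0,\dots,U_k$, say $U_i$, contains none of $u_1,\dots,u_k$. By Lemma 4.2, $h_k=h_0$ on $U_i$. Now (4.1) and (4.5) give $\rho(h_k)\ge\varepsilon_i\ge\varepsilon_k$. □

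**Remark 4.1.** Fix $k$, take $\varepsilon_0=\dots=\varepsilon_k=(\beta_d/(k+1))^{2/(d-1)}$, and let the remaining terms be zero. Theorems 4.1 and 4.2 then give
$$\sup_{h_0}\ \inf_{u_1,\dots,u_k}\rho(h_k)\asymp k^{-2/(d-1)},$$
where $h_0$ ranges over the $1$-Lipschitz positively homogeneous functions and the constants depend only on $d$. Theorem 4.2 also yields a single $h_0$ and $c>0$ such that
$$\rho(h_k)\ge c\big((k+1)\log^2(k+2)\big)^{-2/(d-1)}$$
for all chains and all $k$.

The bound does not come from the difficulty of approximating curved functions. The function $-\|\cdot\|$ needs no composition, and $\|\cdot\|$ needs only one.

Now we exchange the supremum and the infimum, so that the directions are chosen before the function.

**Theorem 4.3.** *Fix $u_1,\dots,u_k\in S$, and let $\delta=\max_{v\in S}\min_j\|v-u_j\|$. Over all $1$-Lipschitz positively homogeneous $h_0$,*
$$\delta/30\le\sup_{h_0}\rho(h_k)\le2\delta.$$
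*In particular, $\inf_{u_1,\dots,u_k}\sup_{h_0}\rho(h_k)\asymp k^{-1/(d-1)}$.*

*Proof.* The superlinear function $g_k$ of (4.2) agrees with $h_k$ at every $u_j$, and both are $1$-Lipschitz. This gives the upper bound.

For the lower bound, take $\theta\in S$ with $\|\theta-u_j\|\ge\delta$ for all $j$. Take a unit vector $a\perp\theta$, and put $r=\delta/2\le1$. Writing $v=s\theta+y$ with $y\perp\theta$, define
$$q^\pm(v)=\min\big\{-\|y\|,\ \tfrac12(\pm\langle a,y\rangle-rs)\big\},\qquad h_0=\max\{q^+,q^-\}.$$
The functions $q^\pm$ are superlinear and $1$-Lipschitz. Both equal $-\|y\|$ wherever $\|y\|\ge rs$. This region contains every $u_j$, because its angle with $\theta$ is at least $\delta$.

Thus $q^\pm(u_j)=h_0(u_j)\ge c_j$. Lemma 3.1(iii) gives $q^\pm\le h_k$, so $h_k=h_0$. Since $h_0(\theta\pm ra/3)=-r/3$ and $h_0(2\theta)=-r$, inequality (4.1) yields $r/3\le5\rho(h_k)$.

The last assertion holds because the least covering radius of $k$ points on $S$ has order $k^{-1/(d-1)}$. □

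Finally, we consider when the limit is reached at a finite order.

**Theorem 4.4.** *Let $h_0=\min\{q,\sigma_1,\dots,\sigma_m\}$ be finite, where the $\sigma_i$ are finite sublinear functions and $q$ is superlinear or identically $+\infty$. Then some chain of length at most $m$ ends at a superlinear function.*

*Proof.* We use induction on $m$. If $h_0=q$, there is nothing to prove. Otherwise the open set $\{h_0<q\}$ is nonempty. Finite convex functions are differentiable almost everywhere, so this set contains a point $u$ at which all $\sigma_i$ are differentiable.

Put $c=h_0(u)$. Since $q(v+tu)-tc\ge q(v)$, we have
$$T_uh_0=\min\{q,\tilde\sigma_1,\dots,\tilde\sigma_m\},\qquad\tilde\sigma_i(v)=\inf_{t\ge0}[\sigma_i(v+tu)-tc].$$
Each $\tilde\sigma_i$ is sublinear, and is finite because $T_uh_0\le\tilde\sigma_i\le\sigma_i$. For some $i$ we have $\sigma_i(u)=c$, and then $\tilde\sigma_i=\sigma_i'(u;\cdot)$ is linear. Absorbing it into $q$ reduces $m$ by one. □

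By the lattice representation of piecewise linear functions [12], Theorem 4.4 covers every continuous piecewise linear $h_0$. The following example shows that it does not extend to Lipschitz semialgebraic functions, or even to a maximum of two superlinear ones.

**Example 4.1.** Let $h_0(v)=\frac12|v_1|-\|v\|$ on $\mathbb R^3$. We show that *no finite chain ends at a superlinear function*.

Given a chain of length $k$, let $P\subset\mathbb R^4$ be the polyhedral cone generated by the points $(u_j,c_j)$. By Lemma 3.1,
$$h_k(v)=\inf_{(p,\gamma)\in P}[h_0(v+p)-\gamma],\qquad\gamma\le h_0(p)\le-\tfrac12\|p\|\ \text{ on }P.$$
The polyhedral cone $P\cap\{p_1=0\}$ lies in the circular cone $\{p_1=0,\ \gamma\le-\|p\|\}$, so it contains only finitely many extreme rays of the latter. Hence there is a unit vector $b$ with $b_1=0$ and $(b,-1)\notin P$.

On $P$, the function
$$\psi(p,\gamma)=\tfrac12|p_1|-\langle b,p\rangle-\gamma=(\|p\|-\langle b,p\rangle)+(h_0(p)-\gamma)$$
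is a sum of two nonnegative terms and vanishes only at the origin. By compactness, $\psi\ge\tau|\gamma|$ on $P$ for some $\tau\in(0,1]$. Moreover,
$$1+\|p\|-\|b+p\|=\frac{2(\|p\|-\langle b,p\rangle)}{1+\|p\|+\|b+p\|}\ge\frac{\|p\|-\langle b,p\rangle}{1+\|p\|}.$$
It follows that, on $P$,
$$h_0(b+p)-\gamma+1\ge\frac{\psi(p,\gamma)}{1+\|p\|}\ge\frac{\tau\|p\|}{2+2\|p\|}.\tag{4.6}$$

Let $v^\pm=b\pm(s,0,0)$ with $s\downarrow0$. Choose $(p^\pm,\gamma^\pm)\in P$ attaining the infimum for $h_k(v^\pm)$ to within $s^2$. Since $h_k(v^\pm)\le-1+O(s)$ and $h_0$ is Lipschitz, (4.6) gives
$$N:=\|p^+\|+\|p^-\|=O(s).$$
Using $\|b+z\|\le1+\langle b,z\rangle+\|z\|^2/2$, we obtain
$$h_k(v^+)+h_k(v^-)\ge-2+\psi(p^++p^-,\gamma^++\gamma^-)+\tfrac12\Delta-O(s^2),$$
where
$$\Delta=|p_1^++s|+|p_1^--s|-|p_1^++p_1^-|\ge2\max\{s-N,0\}.$$
The $\psi$ term is at least $\tau N/2$. Therefore, for small $s$,
$$h_k(v^+)+h_k(v^-)\ge-2+\tfrac{\tau}{2}s-O(s^2)>-2=h_0(2b)\ge h_k(v^++v^-).$$
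So $h_k$ is not superadditive.

## 5. Concluding remarks

We have continued the construction of [17] to all orders. Under the hypotheses of Corollary 3.1, suitable chains converge to superadditive epiderivatives. For Lipschitz maps, these limits recover the first-order epiderivative, and they are all linear exactly when its cone is convex. In finite dimensions, we have determined the worst-case rates for adaptive and for prescribed directions.

Two questions remain open here. For a single fixed function, a logarithmic factor separates Theorem 4.1 from the lower bound in Remark 4.1. We also lack an intrinsic description of the maximal superlinear minorants that occur as limits.
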